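# On the Number of Hidden States Behind a Probability Tensor of Bounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a stationary process has a generalized Hankel matrix of finite rank, the rank of its third-order probability tensor stays bounded as the window grows. We ask what this implies for the number of states of a hidden Markov model (HMM) that reproduces the tensor. For any process on $d$ letters, $O(d^n)$ states reproduce a window of length $2n+1$. We show that bounded rank does not improve this exponent. For every $\varepsilon>0$, there is a single process of finite Hankel rank that needs $d^{(1-\varepsilon)n}$ states for all large $n$, even if each probability may be wrong by a factor of $d^n$. We also show that exponential growth begins at Hankel rank three, the smallest possible value.

## 1. Introduction

A hidden Markov model (HMM) describes a finite-valued process through an unobserved finite Markov chain. The study of how many states the chain needs goes back to Blackwell and Koopmans (1957) and Gilbert (1959). Anderson (1999) and Vidyasagar (2011) survey the subject.

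The rank of the generalized Hankel matrix is a lower bound on the number of states. Fox and Rubin (1968) and Dharmadhikari and Nadkarni (1970) found processes of finite Hankel rank that no finite chain realizes, and Fanizza et al. (2024) gave further examples. These results concern all word lengths at once. On a finite window the Fox–Rubin process is cheap: it is a renewal process, so a truncated counter with $2n+2$ states reproduces $2n+1$ consecutive outputs.

Tensor methods work with finite windows. Huang et al. (2016) arrange the probabilities of words of length $2n+1$ in a third-order tensor $M_n$. They recover a generic HMM from its decomposition, with $n$ logarithmic in the number of states. Ohta (2020) treated observations that are a deterministic function of the state. He showed that the rank of $M_n$ is then at most the dimension of the effective space of Ito et al. (1992), so it can fall below the number of states. His example is of Fox–Rubin type, and its tensor is again reproduced by $O(n)$ states. It is therefore natural to ask whether a probability tensor of bounded rank always comes from a reasonably small HMM.

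The closest published lower bounds do not decide this question. Glasser et al. (2019) give distributions of bounded rank with a lower bound on the number of states that is linear in the length. Hrubeš and Yehudayoff (2013) separate signed from nonnegative computation exponentially, with a signed representation that grows with the length. Kwan et al. (2022) construct $N\times N$ matrices of nonnegative rank $N^{1-o(1)}$, whose rank $N^{o(1)}$ also grows. For bounded rank, Fiorini et al. (2012) obtain nonnegative rank of order $\sqrt N$ using a growing number of generic parameters. A fixed process of finite Hankel rank, however, has finitely many parameters, and it offers only $d^n$ pasts and $d^n$ futures.

In this note, we show that such a process can need $d^{(1-\varepsilon)n}$ states to reproduce $M_n$ (Theorem 7), whereas $3d^{n+1}$ states suffice for every process. The proof uses square matrices that are the values of one polynomial on integer boxes, and bounds their nonnegative rank by an entropy recursion on a grid. We also give a binary process of Hankel rank three that needs exponentially many states (Theorem 8). For each window, both bounds are also attained by processes that have a finite realization with deterministic observation.

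Several tools come from earlier work. Passing from nonnegative decompositions to product sets follows Yannakakis (1991), and entropy bounds for nonnegative rank appear in Braun and Pokutta (2016). Hatami et al. (2020) apply Fourier estimates to integer inner products in fixed dimension. The smoothing of averages near the zeros of a kernel is used by de Gois et al. (2026) to rule out finite classical simulations of quantum communication.

Section 2 states the problem and gives the upper bounds. Section 3 proves two estimates on product sets. Section 4 constructs the processes and proves the lower bounds.

We write $[N]=\{0,\dots,N-1\}$. The length of a word $z$ is $|z|$, Shannon entropy is $\mathrm H$, and $\hat W(\xi)=\int W(s)e^{-2\pi\mathrm i\xi s}\,ds$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The nonnegative rank, $\operatorname{rank}_+$, is the least number of nonnegative rank-one terms that sum to a given matrix or tensor. The constant $C$ may change from line to line.

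## 2. Realization Problem on a Window

Let $\{y_t\}$ be a stationary process with values in $\{1,\dots,d\}$, where $d\ge2$, and let $p(z)$ be the probability of the word $z$. The *Hankel rank* $r$ is the rank of the infinite matrix $(p(zz'))_{z,z'}$. When it is finite, it is the smallest dimension of a representation

$$p(z)=\omega^{\mathrm T}T_z\rho,\qquad T_{u_1\cdots u_s}=T_{u_s}\cdots T_{u_1}.\tag{1}$$

In a smallest representation, both families $\{T_z\rho\}$ and $\{T_z^{\mathrm T}\omega\}$ span $\mathbb R^r$. Moreover, $\sum_uT_u$ fixes $\rho$ on the right and $\omega^{\mathrm T}$ on the left (see Vidyasagar, 2011).

The tensor $M_n\in\mathbb R^{d^n\times d^n\times d}$ has the entries $p(u_{-n}\cdots u_n)$. Its indices are the future $(u_1,\dots,u_n)$, the past $(u_{-1},\dots,u_{-n})$, and the letter $u_0$.

An HMM of order $k$ consists of column-stochastic matrices $Q\in\mathbb R^{k\times k}$ for the transitions and $O\in\mathbb R^{d\times k}$ for the observations, together with an initial distribution. The observation is *deterministic* if $O$ has only the entries $0$ and $1$. The HMM *reproduces* $M_n$ if its first $2n+1$ outputs have the law $M_n$. It is a *realization* if it is stationary and reproduces every $M_n$.

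Let $k_n$ be the least order of an HMM that reproduces $M_n$. A lower bound on $k_n$ applies in particular to stationary models with deterministic observation.

**Proposition 1.** *We have $\operatorname{rank}M_n\le dr$ and $\operatorname{rank}_+M_n\le k_n\le3d^{n+1}$.*

*Proof.* Each of the $d$ slices of $M_n$ with $u_0$ fixed has rank at most $r$, which gives the first inequality. The past, the future and $u_0$ are independent given the state at time $0$, which gives the second.

For the third, let the chain store the word produced so far until time $0$. It then draws the entire future from its conditional law and emits it letter by letter, storing what remains. This uses $\sum_{j=1}^{n+1}d^j+\sum_{j=1}^nd^j\le3d^{n+1}$ states, and the observation is deterministic. ∎

The next proposition uses the invariant polytope construction of Heller (1965).

**Proposition 2.** *Suppose $r<\infty$.*

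*(a) If $r\le2$, the process has a realization with deterministic observation of order at most $2d$.*

*(b) For each $n$, there is a process of Hankel rank at most $r$ that has a realization with deterministic observation, and whose values of $k_n$ and $\operatorname{rank}_+M_n$ are at least those of $\{y_t\}$.*

*Proof.* Take a smallest representation (1). Let $\mathcal K$ be the closed convex hull of the vectors $T_z\rho/p(z)$ with $p(z)>0$. It lies in the hyperplane $\omega^{\mathrm T}v=1$. It is compact because $0\le\omega^{\mathrm T}T_zv\le1$ on it for all $z$. Since $p(z)=0$ implies $T_z\rho=0$, every $T_u$ preserves the cone over $\mathcal K$.

For large $s$, the terms of $\rho=s^{-1}\sum_{|z|<s}T_z\rho$ span $\mathbb R^r$, so $\rho$ is in the relative interior of $\mathcal K$. Hence for $0<\eta<1$ there is a polytope $\Pi$ with

$$(1-\eta)\mathcal K+\eta\rho\subset\Pi\subset\mathcal K .$$

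If $r\le2$, we may instead take $\eta=0$ and $\Pi=\mathcal K$, which has at most two vertices.

Put $T^\eta_u=((1-\eta)I+\eta\rho\omega^{\mathrm T})T_u$. The vertices $v_j$ of $\Pi$ satisfy $T_u^\eta v_j=\sum_iq_{uij}v_i$ with $q_{uij}\ge0$ and $\sum_{u,i}q_{uij}=1$. Let a chain move from $(u',j)$ to $(u,i)$ with probability $q_{uij}$, and observe its first coordinate.

Associate $v_i$ with the state $(u,i)$. The distributions with barycenter $\rho$ form a nonempty compact convex set that the chain preserves, so one of them is stationary. Under it, the word $z$ has probability $\omega^{\mathrm T}T^\eta_z\rho$. This proves (a).

As $\eta\to0$, the tensor of this process tends to $M_n$. The probability tensors with $k_n\le k$ form a compact set, and so do those with $\operatorname{rank}_+\le k$. This proves (b). ∎

## 3. Product Sets and Entropy

A short nonnegative decomposition yields a large product set on which the function is not small.

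**Proposition 3.** *Let $f(x,y)=\sum_{\sigma=1}^ku_\sigma(x)v_\sigma(y)$ with nonnegative measurable factors, and let $\nu$ be a finite measure. Suppose $f\le\beta$ everywhere, and $f\ge\alpha>0$ on a set $\mathcal T$ with $\nu(\mathcal T)>0$. Then there is a product set $\mathcal A\times\mathcal B$ on which $f\ge\alpha/(2k)$ and*

$$\nu\bigl(\mathcal T\cap(\mathcal A\times\mathcal B)\bigr)\ge\frac{\nu(\mathcal T)}{k\,\bigl(2+\log_2(k\beta/\alpha)\bigr)} .$$

*Proof.* For some term $uv$, the set $\mathcal T'=\mathcal T\cap\{uv\ge\alpha/k\}$ has measure at least $\nu(\mathcal T)/k$. If $(x,y)$ and $(x',y')$ lie in $\mathcal T'$, then

$$\frac{u(x)}{u(x')}=\frac{u(x)v(y')}{u(x')v(y')}\le\frac{k\beta}{\alpha}.$$

Thus the values of $u$ on $\mathcal T'$ meet at most $2+\log_2(k\beta/\alpha)$ intervals $[2^j,2^{j+1})$. Choose the interval carrying the most measure. Put $\mathcal A=\{u\ge2^j\}$ and $\mathcal B=\{v\ge2^{-j-1}\alpha/k\}$. ∎

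The second estimate concerns an inner product that comes close to a value but avoids a small neighborhood of it on a product set.

**Proposition 4.** *Let $D\ge2$, $t\ge1$ and $c\in\mathbb R$. Put $\ell(x,y)=c-\langle x,y\rangle/L$ for $x,y\in[L]^D$. Let $X,Y$ be random elements of $[L]^D$ with supports $A,B$. Suppose that $|\ell(X,Y)|\le2$ almost surely and that $|\ell|>1/t$ on all of $A\times B$. Then*

$$\mathrm H(X\mid Y)+\mathrm H(Y\mid X)\le D\log L+4D\log t+C,$$

*where $C$ depends only on $D$.*

*Proof.* We use the large sieve inequality of Montgomery and Vaughan (1973). It states that if real numbers $\alpha_j$ have mutual distances at least $\delta$ modulo one, then for all complex $z_x$,

$$\sum_j\Bigl|\sum_{x\in[L]}z_xe^{2\pi\mathrm ix\alpha_j}\Bigr|^2\le(L+\delta^{-1})\sum_x|z_x|^2 .$$

For $\xi\ne0$, split the integers $y\in[L]$ according to the value of $\lfloor2|\xi|y/L\rfloor$. There are at most $2|\xi|+1$ classes. Within a class, the numbers $\xi y/L$ have mutual distances at least $|\xi|/L$ modulo one. Summing over the classes and taking the $D$th Kronecker power gives

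$$\bigl\|\bigl(e^{2\pi\mathrm i\xi\ell(x,y)}\bigr)_{x,y\in[L]^D}\bigr\|\le\bigl[(2|\xi|+1)(1+|\xi|^{-1})L\bigr]^{D/2}.\tag{2}$$

Fix a smooth probability density $\psi$ supported in $[-1,1]$, and put $\psi_t(s)=t\psi(ts)$. Let $\chi$ be the indicator of $[-3,3]$. Let $P$ be the Taylor polynomial of $\hat\chi$ at $0$ of order $D-1$, so that $|\hat\chi(\xi)-P(\xi)|\le C|\xi|^D$ on $\mathbb R$. Define $W$ by

$$\hat W(\xi)=\hat\psi(\xi/t)\bigl(\hat\chi(\xi)-P(\xi)\bigr).$$

Then $W$ differs from $\psi_t*\chi$ by a linear combination of $\psi_t$ and its derivatives. Hence $W(s)\ge0$ for $|s|>1/t$, and $W(s)=1$ for $1/t<|s|\le2$. Fourier inversion and (2) give

$$\bigl\|\bigl(W(\ell(x,y))\bigr)\bigr\|\le CL^{D/2}\int|\hat\psi(\xi/t)|(1+|\xi|)^{3D/2}\,d\xi\le CL^{D/2}t^{2D}.\tag{3}$$

Let $\pi$ be the law of $(X,Y)$, with marginals $\pi_1$ and $\pi_2$. By Jensen's inequality and the properties of $W$,

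$$\begin{aligned}\tfrac12\bigl(\mathrm H(X\mid Y)+\mathrm H(Y\mid X)\bigr)&=\mathbb E\log\frac{\sqrt{\pi_1(X)\pi_2(Y)}}{\pi(X,Y)}\\&\le\log\sum_{\pi(x,y)>0}\sqrt{\pi_1(x)\pi_2(y)}\\&\le\log\sum_{A\times B}W(\ell(x,y))\sqrt{\pi_1(x)\pi_2(y)} .\end{aligned}$$

Since $\sqrt{\pi_1}$ and $\sqrt{\pi_2}$ are unit vectors, (3) completes the proof. ∎

## 4. Number of States

### 4.1 A polynomial matrix of nearly full nonnegative rank

Proposition 4 does not control the information that $X$ and $Y$ share. To overcome this, we split the row and column indices into $m$ blocks each, and take the inner product of every row block with every column block. Later pairs of blocks are read in much smaller bases, so they cannot conceal a small value produced by an earlier pair.

Fix an integer $m\ge2$, and put $\kappa=16m^3$ and $\Delta=\kappa^{2m}$. For an integer $\Lambda\ge2$, define

$$L_v=\Lambda^{\kappa^{2m+1-v}},\qquad D_v=\kappa^{v-1}\qquad(1\le v\le2m+1),$$

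and let $N=\Lambda^\Delta$. Then $L_v=L_{v+1}^\kappa$, $L_{2m+1}=\Lambda$, and $L_v^{D_v}=N$.

An integer in $[N]$ has $D_v$ digits in base $L_v$. Let $\langle a,b\rangle_v$ be the inner product of the base-$L_v$ digit vectors of $a,b\in[N]$. Given integers $c_{ij}\in[L_{i+j}^2]$ for $1\le i,j\le m$, define for $\mathbf a,\mathbf b\in[N]^m$

$$\ell_{ij}(\mathbf a,\mathbf b)=c_{ij}-\frac{\langle a_i,b_j\rangle_{i+j}}{L_{i+j}},\qquad G(\mathbf a,\mathbf b)=\prod_{i,j=1}^m\ell_{ij}(\mathbf a,\mathbf b)^{6m\Delta}.\tag{4}$$

Thus $G$ is a nonnegative $N^m\times N^m$ matrix.

**Theorem 5.** *For all sufficiently large $\Lambda$, the integers $c_{ij}$ can be chosen so that every matrix $G'$ with $N^{-2m}G\le G'\le N^{2m}G$ entrywise satisfies*

$$\operatorname{rank}_+G'\ge N^{m-\sqrt m-2}.$$

*Proof.* Constants in this proof depend only on $m$. We have $0\le\langle a,b\rangle_v/L_v\le D_vL_v$, and $D_vL_v+2<L_v^2$ for large $\Lambda$. In particular,

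$$|\ell_{ij}|\le L_{i+j}^2\quad\text{everywhere}.\tag{5}$$

For each pair $(\mathbf a,\mathbf b)$, some admissible array $(c_{ij})$ puts all the $\ell_{ij}$ in $[1,2)$. There are at most $L_2^{2m^2}\le N^{1/2}$ arrays. We can therefore fix one for which the set

$$\mathcal T=\{(\mathbf a,\mathbf b):1\le\ell_{ij}<2\text{ for all }i,j\}$$

has at least $N^{2m-1/2}$ elements.

Let $k=\operatorname{rank}_+G'$, so that $k\le N^m$. We have $G'\ge N^{-2m}$ on $\mathcal T$ and $G'\le N^C$ everywhere. Apply Proposition 3 with counting measure, and put $E=\mathcal T\cap(\mathcal A\times\mathcal B)$. For large $\Lambda$,

$$|E|\ge\frac{N^{2m-1/2}}{Ck\log N}\ge\frac{N^{2m-1}}k.\tag{6}$$

On $\mathcal A\times\mathcal B$ we have $G\ge N^{-4m}/(2k)\ge N^{-6m}=\Lambda^{-6m\Delta}$. Hence

$$\prod_{i,j}|\ell_{ij}|\ge1/\Lambda\quad\text{on }\mathcal A\times\mathcal B.\tag{7}$$

It remains to bound $|E|$ from above. Draw a pair uniformly from $E$, and define for $0\le i,j\le m$

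$$h(i,j)=\mathrm H(a_1,\dots,a_i,b_1,\dots,b_j)/\log N .$$

Fix $i,j\ge1$ and put $v=i+j$. Condition on values of $a_1,\dots,a_{i-1}$ and $b_1,\dots,b_{j-1}$ that have positive probability. Let $(\mathbf a,\mathbf b)$ and $(\mathbf a',\mathbf b')$ be any two elements of $E$ with these values. The mixed pair $(\mathbf a,\mathbf b')$ lies in $\mathcal A\times\mathcal B$. Consider its factors $\ell_{i'j'}$ with $(i',j')\ne(i,j)$.

- If $i'<i$, the factor has the same value as at $(\mathbf a',\mathbf b')$, so it lies in $[1,2)$.
- If $j'<j$, it has the same value as at $(\mathbf a,\mathbf b)$, so it lies in $[1,2)$.
- Otherwise $i'+j'\ge v+1$, and (5) applies.

In every case the factor has modulus at most $L_{v+1}^2$. Since $\Lambda\le L_{v+1}$, inequality (7) gives

$$|\ell_{ij}(\mathbf a,\mathbf b')|>1/t,\qquad t=L_{v+1}^{2m^2}.$$

So Proposition 4 applies to the conditional law of $(a_i,b_j)$, with $L=L_v$ and $D=D_v$. Here $D_v\log L_v=\log N$ and $4D_v\log t=(\log N)/(2m)$. Averaging over the conditioning, we obtain for large $\Lambda$

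$$\bigl(h(i,j)-h(i-1,j)\bigr)+\bigl(h(i,j)-h(i,j-1)\bigr)\le1+\frac1m.\tag{8}$$

Put $\tilde h(i,j)=h(i,j)-\frac12(1+\frac1m)(i+j)$. Then (8) becomes

$$\tilde h(i,j)\le\tfrac12\tilde h(i-1,j)+\tfrac12\tilde h(i,j-1).$$

If $i=0$ or $j=0$, then $h(i,j)\le i+j$, and hence $\tilde h(i,j)\le|i-j|/2$.

Start a walk at $(m,m)$. At each step, lower one coordinate by one, chosen by a fair coin, and stop when a coordinate is zero. The difference of the coordinates is a simple random walk stopped within $2m$ steps. The endpoint $(i_*,j_*)$ therefore satisfies $\mathbb E(i_*-j_*)^2\le2m$, and

$$\tilde h(m,m)\le\mathbb E\,\tilde h(i_*,j_*)\le\tfrac12\sqrt{2m}\le\sqrt m .$$

Thus $|E|=N^{h(m,m)}\le N^{m+1+\sqrt m}$. Together with (6), this proves the theorem. ∎

### 4.2 From the polynomial to a stationary process

We now encode tuples of integers by words, with little loss in length. Fix $w\ge3$ and put $q=d^{w-1}-1$. There are $q+1$ words of length $w$ that begin with the letter $2$. Use one of them as a comma and the others as the digits $0,\dots,q-1$. Let $\#$ be the word $1^w2$.

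A *record* with $V$ fields consists of $V$ strings of digits, each followed by a comma, and then $\#$. Reading the strings in base $q$, with leading zeros allowed, gives a vector $x(z)$ of nonnegative integers for each record $z$.

In a concatenation of records, $\#$ occurs only at the ends of records. Indeed, any $w$ consecutive letters within a string of digits and commas include a $2$. So a run of at least $w$ ones must end just before the last letter of a record.

**Proposition 6.** *Let $\Phi$ be a nonzero nonnegative polynomial in $V$ variables. There are constants $c,\theta>0$ and a stationary process on $d$ letters, of finite Hankel rank, such that*

$$p(\#z)=c\,\theta^{|z|}\,\Phi(x(z))$$

*for every record $z$ with $V$ fields.*

*Proof.* A deterministic finite automaton recognizes the records and keeps track of the current field. When a digit $\gamma$ of field $j$ is completed, $x_j$ is replaced by $qx_j+\gamma$. This acts linearly on the vector of all monomials in $x$ of degree at most $\deg\Phi$. Take the Kronecker product of this vector with the indicator vector of the automaton state. We obtain matrices $A_u$ and vectors $\alpha,\beta$ such that $\beta^{\mathrm T}A_z\alpha$ equals $\Phi(x(z))$ on records and $0$ on all other words.

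Multiply the $A_u$ by a number $\theta>0$ so small that afterwards $\sum_u\|A_u\|<1$. Rescale $\beta$ so that $\mu(z)=\beta^{\mathrm T}A_z\alpha$ is a probability distribution on records. Its mean length $\bar s$ is finite.

Let $\{y_t\}$ be the stationary concatenation of independent records with law $\mu$. Explicitly, for $1\le j\le|z|$, time $1$ is the $j$th position of the record $z$ with probability $\mu(z)/\bar s$. The records before and after it are independent with law $\mu$. Since $\#$ marks the end of a record, $p(\#z)=\mu(z)/\bar s$, which has the required form.

Finally, (1) holds with

$$T_u=(I+\alpha\beta^{\mathrm T})A_u,\qquad\rho=\frac1{\bar s}\sum_zA_z\alpha,\qquad\omega^{\mathrm T}=\sum_{|z|\ge1}\beta^{\mathrm T}A_z .$$

To see this, expand the product in (1). The vector $\rho$ sums over the part of the current record that precedes the word. The two terms of $T_u$ correspond to the record continuing or ending after the letter $u$. The vector $\omega$ sums over the nonempty remainder of the record that contains the next letter. Each configuration receives the product of the probabilities of its records divided by $\bar s$, as it should. ∎

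**Theorem 7.** *For every $d\ge2$ and $\varepsilon>0$, there is a stationary process on $d$ letters, of finite Hankel rank, such that $\sup_n\operatorname{rank}M_n<\infty$ and*

$$d^{(1-\varepsilon)n}\le\operatorname{rank}_+M_n\le k_n\le3d^{n+1}$$

*for all sufficiently large $n$. For these $n$, every tensor $M'$ with $d^{-n}M_n\le M'\le d^nM_n$ entrywise also has nonnegative rank at least $d^{(1-\varepsilon)n}$.*

*Proof.* We may assume $\varepsilon\le1/2$. Choose $m$ and $w$ so large that

$$\frac{m-\sqrt m-2}{m+1}\cdot\frac{\log_dq}{w}>1-\varepsilon.\tag{9}$$

Take as variables, in this order:

- the $m\Delta$ base-$\Lambda$ digits of $a_1,\dots,a_m$;
- the $m\Delta$ base-$\Lambda$ digits of $b_1,\dots,b_m$;
- the numbers $\Lambda$ and $c_{ij}$.

Each $L_v$ is a fixed power of $\Lambda$, so the base-$L_v$ digits are polynomials in these variables. Hence

$$\Phi=\prod_{i,j=1}^m\bigl(c_{ij}L_{i+j}-\langle a_i,b_j\rangle_{i+j}\bigr)^{6m\Delta}$$

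is a nonzero nonnegative polynomial that depends only on $m$. Take the process that Proposition 6 gives for $\Phi$. By Proposition 1, only the last assertion of the theorem needs proof.

Let $\Lambda=q^g$ with $g$ large, and take the $c_{ij}$ of Theorem 5. Write each base-$\Lambda$ digit with $g$ digits in base $q$. Write $\Lambda$ with $g+1$ digits and each $c_{ij}$ with $2g\Delta/\kappa$ digits. These last fields use at most $g\Delta$ digits in total.

For the resulting record $z$, cut $\#z$ after the fields of $\mathbf a$, so that $\#z=z^-(\mathbf a)z^+(\mathbf b)$. The lengths of the two parts do not depend on $\mathbf a$ or $\mathbf b$. Each is at most $(m+1)\Delta wg+C$, where $C$ depends only on $m$ and $w$. By Proposition 6, the matrix with entries $p(z^-(\mathbf a)z^+(\mathbf b))$ is a positive multiple of $G$.

Given $n$, choose the largest $g$ with $(m+1)\Delta wg+C\le n$. Since $N=q^{g\Delta}$, inequality (9) gives, for large $n$,

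$$N^{m-\sqrt m-2}\ge d^{(1-\varepsilon)n}.$$

In particular, $N^{2m}\ge d^n$.

Place $z^-$ so that it ends at time $-1$, and $z^+$ so that it starts at time $0$. Sum $M'$ over all other positions. This turns each nonnegative rank-one tensor into a nonnegative matrix of rank at most one, indexed by $(\mathbf a,\mathbf b)$. After scaling, we obtain a matrix $G'$ within a factor $d^n$ of $G$, with $\operatorname{rank}_+G'\le\operatorname{rank}_+M'$. Theorem 5 completes the proof. ∎

### 4.3 Example

The Hankel rank in Theorem 7 is very large. We now show that rank three is enough for exponential growth. Let

$$K_1=\begin{bmatrix}2&-1\\1&1\end{bmatrix},\qquad K_2=\begin{bmatrix}1&-1\\1&2\end{bmatrix},\qquad p(u_1\cdots u_s)=\frac{\|K_{u_1}\cdots K_{u_s}\|_F^2}{2\cdot7^s}.\tag{10}$$

Since $\sum_uK_uK_u^{\mathrm T}=\sum_uK_u^{\mathrm T}K_u=7I$, this defines a stationary binary process. The maps $X\mapsto K_u^{\mathrm T}XK_u/7$ on symmetric $2\times2$ matrices give a representation (1) of dimension three.

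**Theorem 8.** *The process (10) has Hankel rank three, and there is $c>0$ such that $k_n\ge e^{cn}$ for all sufficiently large $n$.*

*Proof.* We first find short words that approximate prescribed matrices. For $z=u_1\cdots u_s$, put $S_z=3^{-s/2}K_{u_1}\cdots K_{u_s}$. We have $S_1^6=S_2^6=-I$, so the matrices $S_z$ form a group containing $-I$. Let

$$U(x)=\begin{bmatrix}1&x\\0&1\end{bmatrix},\qquad J=\begin{bmatrix}1/3&0\\0&3\end{bmatrix}.$$

Direct multiplication gives

$$S_{1122}=-U(2),\qquad S_{2211}=-U(-2)^{\mathrm T},\qquad U(-2)^{\mathrm T}S_{12}U(4)=J.$$

So the group contains $U(2)$, $U(2)^{\mathrm T}$ and $J$. From $JU(x)J^{-1}=U(x/9)$ we get

$$U\Bigl(2\sum_{j=0}^g\gamma_j9^{-j}\Bigr)=U(2\gamma_0)\,J\,U(2\gamma_1)\cdots J\,U(2\gamma_g)\,J^{-g}.$$

Put $\tau=3^{-g}$, with $g$ large. For $|x|\le4$, expand $x/2$ in base $9$ and use this identity or its transpose. It follows that $U(x)$ and $U(x)^{\mathrm T}$ are each within $C\tau^2$ of some $S_z$ with $|z|\le Cg$. The same holds for $\operatorname{diag}(\lambda,1/\lambda)$ with $1\le\lambda\le2$, because this matrix equals

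$$U(\lambda)\,U(-1/\lambda)^{\mathrm T}\,U(\lambda)\,U(-1)\,U(1)^{\mathrm T}\,U(-1).$$

Now let $a,y\in[0,1]$, $x\in[1,2]$ and $b\in[-1,3]$, and put $\ell=ax+y-b$. The product of the three matrices

$$U(-b),\qquad U(y)\operatorname{diag}(x^{1/2},x^{-1/2}),\qquad U(a)$$

has upper right entry $\ell/\sqrt x$. Approximate each of the three as above. Then multiply the first on the left by $J^{-g}$ and the third on the right by $J^g$. This multiplies the upper right entry of the product by $9^g$ and leaves the other entries bounded.

We obtain words $z_1(b)$, $z_2(x,y)$ and $z_3(a)$, depending measurably on their arguments, of total length at most $Cg$. The function $f=\tau^4\|S_{z_1z_2z_3}\|_F^2$ satisfies

$$\sqrt f=|\ell|/\sqrt x+O(\tau^2)\tag{11}$$

uniformly. Take $g=\lfloor c'n\rfloor$, with $c'>0$ so small that the total length is at most $2n+1$.

Suppose an HMM of order $k$ reproduces $M_n$. By (10),

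$$f=2\tau^4(7/3)^{|z_1|+|z_2|+|z_3|}\,p(z_1z_2z_3).$$

Summing over the states at the ends of $z_1$ and $z_2$ expresses $f$ as a sum of $k^2$ nonnegative products $u(x,y)v(a,b)$. We claim that $k\ge\tau^{-1/5}$ for large $g$. We may assume $k^2\le1/\tau$.

The set $\mathcal T=\{\tau/2\le\ell\le\tau\}$ has Lebesgue measure $\tau/2$. By (11), $f\ge\tau^2/16$ on $\mathcal T$ and $f\le C$ everywhere. Proposition 3 gives a product set $\mathcal A\times\mathcal B$ on which $f\ge\tau^3/32$. By (11) again, this set contains no point with $|\ell|\le\tau^2$. For $W=\tau^{-1}\mathbf 1_{[0,\tau]}-\tau^{-2}\mathbf 1_{[0,\tau^2]}$, the measure bound of Proposition 3 therefore gives

$$\mathcal I:=\int_{\mathcal A\times\mathcal B}W(\ell)\ge\frac1{Ck^2\log(1/\tau)}.\tag{12}$$

For an upper bound, define

$$F_1(x,\xi)=\int\mathbf 1_{\mathcal A}(x,y)e^{2\pi\mathrm i\xi y}\,dy,\qquad F_2(a,\xi)=\int\mathbf 1_{\mathcal B}(a,b)e^{-2\pi\mathrm i\xi b}\,db .$$

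Parseval's identity gives

$$\mathcal I=\int\hat W(\xi)\iint F_1(x,\xi)F_2(a,\xi)e^{2\pi\mathrm i\xi ax}\,dx\,da\,d\xi .$$

The kernel $e^{2\pi\mathrm i\xi ax}$ has operator norm $|\xi|^{-1/2}$ on $L^2(\mathbb R)$. Since $\int W=0$, we also have $|\hat W(\xi)|\le\min(2,4\pi\tau|\xi|)\le C\sqrt{\tau|\xi|}$. The Cauchy–Schwarz inequality and Plancherel's theorem now give

$$\mathcal I\le C\sqrt\tau\,\|F_1\|_2\|F_2\|_2\le C\sqrt\tau .$$

Comparing with (12) proves the claim. Thus $k_n\ge3^{g/5}$ for large $n$. The Hankel rank cannot be less than three, by Proposition 2(a). ∎

**Remark 9.** Apply Proposition 2(b) to the process of Theorem 7 or Theorem 8. For each large $n$, we obtain a process that is a deterministic function of a finite stationary Markov chain and obeys the same lower bound on $k_n$. Its Hankel rank and the ranks of all its tensors are bounded independently of $n$. The gap therefore occurs within the class studied by Ohta (2020).

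**Remark 10.** Time-varying transition and observation matrices do not avoid these bounds. A time-varying model of order $k$ still gives a nonnegative decomposition of $M_n$ with $k$ terms, so Theorem 7 applies unchanged. For Theorem 8, including the time in the state costs only a factor of $2n+1$.

## 5. Conclusion

We asked how many hidden states are needed to reproduce the probability tensor of a process of finite Hankel rank. Up to rank two, the number is bounded. At rank three, it can be exponential in the window length. Over all processes of finite Hankel rank on $d$ letters,

$$\sup\ \liminf_{n\to\infty}\frac{\log_dk_n}{n}=1,$$

which is also the value with no assumption on the rank. A tensor with a decomposition of bounded size may thus need a chain nearly as large as one that stores half of the window.

Both lower bounds rest on words of exponentially small probability, and they do not extend to approximation within a fixed total variation distance. The largest exponent attainable at a given Hankel rank is not determined here.
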